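\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\TV{\mathrm{TV}}
\def\tr{\operatorname{tr}}
\def\Err{\mathcal{E}}
\def\eps{\varepsilon}
\def\mom{\mathsf{m}}

\title{Block-Triangular Flow Matching Recovers the Posterior\\ from Raw Data but Not from Standardized Summaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block-triangular flow matching samples a posterior by moving the data and the parameter together.
We determine the accuracy of this sampler when its regression problem is solved exactly.
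It is biased, but the bias disappears as the number $n$ of independent observations grows.
We prove this in total variation for smooth models with polynomial posterior contraction, for any prior on a bounded set, and for posteriors that may be multimodal or singular.
The rate is governed by moments.
If the parameter is stably identified by the moments of an observation up to order $k\ge2$, and not by those of lower order, the error under a prior with a smooth positive density is $n^{-1/(2k)+o(1)}$.
Compressing the data destroys the guarantee.
With a smooth summary statistic of fixed dimension and scale, even a sufficient one, the sampler contracts polynomially more slowly than $n^{-1/2}$, and its distance to the posterior tends to one.
Multiplying the summary by a slowly growing factor repairs it.
In the Gaussian location model the threshold for this factor is exactly $\sqrt{\log n}$.
\end{abstract}

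\section{INTRODUCTION}

Simulation-based inference trains a posterior sampler on simulated pairs $(Y,\theta)$ of data and parameters.
Flow matching \citep{lipman,albergo} reduces the training to least squares.
\citet{zhai25} proposed to run it on the joint space with a block-triangular velocity,
\begin{equation}\label{eq:tri}
\frac{\diff y}{\diff t}=f_t(y),\qquad \frac{\diff z}{\diff t}=g_t(y,z),
\end{equation}
where $y$ is the data coordinate and $z$ the parameter coordinate.
The observed data are integrated back to noise, and their trajectory then guides the parameter.
If \eqref{eq:tri} carries the source to the law of $(Y,\theta)$, the output follows the posterior \citep{baptista}.

It is not clear that training produces such a flow.
The consistency argument of \citet{zhai25} needs the network to converge to the unrestricted regression target, and that target is in general not block-triangular.
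\citet{zhai26} note this mismatch.
They replace the data by summary statistics in order to handle many observations, and leave posterior calibration of the resulting sampler as an additional requirement.
So it has remained open whether the method recovers the posterior even with unlimited simulations.

We answer this question.
The answer depends on how the data are presented to the flow (Table~\ref{tab:main}).
A high-dimensional raw observation is usually regarded as the difficult case, yet it is the case in which the sampler becomes correct.
Appendix~\ref{app:related} discusses earlier work and the sources of our techniques.

\begin{table}[h]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Data coordinate} & \textbf{Total variation error} & \textbf{Result}\\
\midrule
Raw sample, regular model & tends to $0$ & Corollary~\ref{cor:exact}\\
Raw sample, $k\ge2$ moments needed & $n^{-1/(2k)+o(1)}$ & Theorem~\ref{thm:rate}\\
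Summary multiplied by $\lambda\ll\sqrt{\log n}$ & tends to $1$ & Theorem~\ref{thm:summary}(a)\\
Summary multiplied by $\lambda\gg\log n$ & $O(\lambda^{-1}\log n)$ & Theorem~\ref{thm:summary}(b)\\
\bottomrule
\end{tabular}
\caption{Error of the exactly trained sampler, under the assumptions of each result.}
\label{tab:main}
\end{table}

\paragraph{Main Contributions}
\begin{enumerate}
\item \textbf{Two-sided Error Bound.}
We bound the error above and below by integrals of one statistical quantity, the posterior radius after the data are corrupted by noise.
The upper bound requires neither identifiability nor asymptotic normality, and it involves no Lipschitz constant of the velocity.

\item \textbf{Exact Exponent.}
The two bounds match and give the rate $n^{-1/(2k)+o(1)}$.
For a normal sample with unknown mean and variance, the exponent is $1/4$.

\item \textbf{A Barrier for Summary Statistics.}
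A smooth summary of fixed scale forces the sampler to miss the root-$n$ rate.
Rescaling the summary removes the barrier.

\item \textbf{Valid Credible Sets.}
With raw data, the credible sets are calibrated at all levels simultaneously, up to the same error.
In regular models the sampler is asymptotically a Brenier map, although no monotonicity constraint is imposed.
\end{enumerate}

\section{METHODOLOGY}\label{sec:method}

\subsection{The Exactly Trained Sampler}

Let $(Y,\theta)\in\R^D\times\R^d$ have finite second moments, and let $\pi$ be the prior.
We use the standard Gaussian source and the straight path, which are the default choices of \citet{zhai25,zhai26}.
Thus $Y^t=tY+(1-t)\xi$ and $\theta^t=t\theta+(1-t)\zeta$, with independent standard Gaussian noises $\xi,\zeta$.
Among fields of the form \eqref{eq:tri}, the population loss is minimized by
\begin{equation}\label{eq:min}
f_t(y)=\E[Y-\xi\mid Y^t=y],\qquad g_t(y,z)=\E[\theta-\zeta\mid Y^t=y,\ \theta^t=z].
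\end{equation}
The unrestricted minimizer would condition on $\theta^t$ in the first expectation as well.

Divide both coordinates by $t$, and use the noise variance $s=(1-t)^2/t^2$ as time.
Sampling then runs from $s=\infty$ down to $s=0$.
Let $p_s$ be the density of $Y_s=Y+\sqrt s\,\xi$, and let $\varphi_s$ be the $N(0,sI)$ density.
The data trajectory solves
\begin{equation}\label{eq:y}
\dot y_s=-\tfrac12\nabla\log p_s(y_s),\qquad \lim_{s\to\infty}y_s/\sqrt s=w,
\end{equation}
where $w\sim N(0,I_D)$ is its source point.
We have $y_s\sim p_s$, and we identify the observed data $Y$ with the endpoint $y_0$.
Let $\pi_s$ be the posterior of $\theta$ given $Y_s=y_s$, and put
\[
r_s=\pi_s*\varphi_s,\qquad M_s(z)=\frac1{r_s(z)}\int\theta\,\varphi_s(z-\theta)\,\pi_s(\diff\theta).
\]
The parameter trajectory $z_s=G_s(u)$ with source point $u$ solves
\begin{equation}\label{eq:z}
\dot z_s=-\tfrac12\nabla\log r_s(z_s)=\frac{z_s-M_s(z_s)}{2s},\qquad \lim_{s\to\infty}z_s/\sqrt s=u.
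\end{equation}
Each $G_s$, $s>0$, is a diffeomorphism of $\R^d$ (Appendix~\ref{app:identity}).
The sampler returns $G(u)=\lim_{s\downarrow0}G_s(u)$.
If this limit does not exist, it returns a failure symbol, which counts as an error.

With $\gamma$ the standard Gaussian law on $\R^d$, define the output law and its error by
\[
\hat\pi=G_\sharp\gamma,\qquad \Err=\E\,\TV\big(\hat\pi,\pi(\cdot\mid Y)\big).
\]
The expectation is over $w$.
When the data flow is invertible, as the method presumes, $w$ is recovered from $Y$ by backward integration.
Our proofs do not use this invertibility.

\subsection{An Identity for the Error}

Consider the density of the vector rank $G_s^{-1}(z)$ of a draw $z\sim r_s$,
\[
\rho_s(u)=r_s(G_s(u))\det\nabla G_s(u).
\]
If the data were held fixed, $\rho_s$ would equal $\gamma$ for all $s$.
Let $P_{s,\theta}$ be the density of $Y_s$ given $\theta$, and write $A_\theta=\sqrt{P_{s,\theta}}$.
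Define, with all derivatives taken in the data variable at $y_s$,
\begin{equation}\label{eq:Lambda}
\psi_\theta=\frac{\nabla A_\theta}{A_\theta},\qquad
\bar\psi=\int\psi_\theta\,\pi_s(\diff\theta),\qquad
\Lambda_\theta=\frac{\Delta A_\theta}{A_\theta}+|\psi_\theta-\bar\psi|^2 .
\end{equation}

\begin{lemma}[Error Identity]\label{lem:identity}
We have $\rho_s\to\gamma$ in $L^1$ as $s\to\infty$, and
\[
\|\partial_s\rho_s\|_1=\|\dot\pi_s*\varphi_s\|_1,\qquad
\dot\pi_s(\diff\theta)=\Big(\Lambda_\theta-\int\Lambda\diff\pi_s\Big)\pi_s(\diff\theta).
\]
Suppose that the densities of $Y$ given $\theta$ are positive, continuous and uniformly bounded, and that $\int_0^1\|\partial_s\rho_s\|_1\diff s<\infty$.
Then $\rho_s$ has an $L^1$ limit $\rho_0$ as $s\downarrow0$, and $G_\sharp\rho_0=\pi(\cdot\mid Y)$.
In particular,
\begin{equation}\label{eq:tv}
\TV\big(\hat\pi,\pi(\cdot\mid Y)\big)\le\tfrac12\|\rho_0-\gamma\|_1 .
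\end{equation}
\end{lemma}

So error is created only when the posterior moves along the data trajectory, and only if that motion is visible at resolution $\sqrt s$.

\section{THEORETICAL GUARANTEE}\label{sec:theory}

We write $\Err_n$ for the error with $n\ge2$ observations.
All proofs are in Appendix~\ref{app:proof}.

\subsection{Recovery from Raw Data}

Let $Y=(X_1,\dots,X_n)$, where the $X_i\in\R^m$ are independent given $\theta\in\Theta$, with density $p_\theta$.

\begin{assumption}[Smoothness in the Data]\label{ass:data}
Each $p_\theta$ is positive and $C^\infty$, and for every multi-index $\alpha$ and every $r\in[1,\infty)$,
\[
\sup_{\theta}\int\big|\partial_x^\alpha p_\theta/p_\theta\big|^r\,p_\theta\diff x<\infty .
\]
\end{assumption}

\begin{assumption}[Continuity in the Parameter]\label{ass:param}
The set $\Theta$ lies in the ball $\{|\theta|\le R\}$, and $\theta\mapsto\sqrt{p_\theta}$ is H\"older continuous into $L^2$ with some positive exponent.
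\end{assumption}

Assumption~\ref{ass:data} holds for every simulator whose output carries additive Gaussian noise of a fixed variance.
The next assumption is used only for lower bounds and credible sets.

\begin{assumption}[Prior Density]\label{ass:prior}
The prior is concentrated on an open set $\Theta_0\subset\Theta$, on which it has a positive, locally H\"older density.
\end{assumption}

Let $\kappa_\theta$ be the prior conditioned on the value of the sampling density $p_\theta$.
This is the posterior that infinitely many observations would give.
Let $\theta,\theta'$ be conditionally independent posterior draws given $Y_s$.
Define the \emph{posterior radius at noise level $s$} by
\[
\eps_n(s)^2=\E\,W_1(\kappa_\theta,\kappa_{\theta'})^2 .
\]
In an identifiable model $\kappa_\theta=\delta_\theta$, and $\eps_n(s)^2$ is twice the Bayes risk of estimating $\theta$ from $Y_s$ under squared loss.

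\begin{theorem}[Two-sided Error Bound]\label{thm:main}
Let Assumptions~\ref{ass:data} and \ref{ass:param} hold, and let $\delta>0$.
There is a constant $C$, independent of the prior, such that for all $n\ge2$ and $T\in[1,\infty]$,
\begin{equation}\label{eq:upper}
\Err_n\le Cn^\delta\int_0^T\frac{\eps_n(s)}{\sqrt s\,(1+s)}\diff s+\frac C{\sqrt T}.
\end{equation}
If the model is also identifiable and Assumption~\ref{ass:prior} holds, then
\begin{equation}\label{eq:lower}
\Err_n\ge c\int_1^\infty\frac{\eps_n(s)^2}{s^{3/2}}\diff s-Cn^\delta\,\eps_n(T_0),
\end{equation}
where $c>0$ and $T_0\ge1$ depend only on $R$ and $d$.
\end{theorem}

The main difficulty is that $\Lambda_\theta$ is a sum of $n$ terms of order one.
We show that it varies by only $O(n^\delta)$ across the posterior, whatever the shape of that posterior (Lemma~\ref{lem:replica}).

Call the model \emph{regular} if $\Theta$ is compact and $\theta\mapsto p_\theta$ extends to a $C^1$ map from a neighborhood of $\Theta$ into $L^1$ that is injective on $\Theta$ and has injective derivative there.

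\begin{corollary}[Asymptotic Exactness]\label{cor:exact}
Let Assumptions~\ref{ass:data} and \ref{ass:param} hold.
Suppose that for each $T<\infty$ there is $c>0$ with $\sup_{s\le T}\eps_n(s)=O(n^{-c})$.
Then $\Err_n\to0$.
In a regular model the condition holds with $c=1/2$, for every prior.
\end{corollary}

Let $\mom_k(\theta)$ be the vector of moments of $p_\theta$ of order at most $k$.

\begin{theorem}[Exact Exponent]\label{thm:rate}
Let Assumptions~\ref{ass:data} and \ref{ass:param} hold, let $k\ge1$ and $\beta\in(0,1]$, and suppose that $\sup_\theta\int|x|^{2k}p_\theta<\infty$.
\begin{enumerate}
\item[(a)] If $W_1(\kappa_\theta,\kappa_{\theta'})\le C|\mom_k(\theta)-\mom_k(\theta')|^\beta$ for all $\theta,\theta'$, then
$\Err_n\le n^{-\frac12\min\{\beta,\,1/k\}+o(1)}$.
\item[(b)] Let the model be identifiable and let Assumption~\ref{ass:prior} hold.
Suppose that $\beta>1/k$ and $\eps_n(T)=O(n^{-\beta/2})$ for each fixed $T$.
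If $\theta$ is not almost surely a function of $\mom_{k-1}(\theta)$, then $\Err_n\ge cn^{-1/(2k)}$ for all large $n$.
\end{enumerate}
In particular, let $k\ge2$ and let Assumption~\ref{ass:prior} hold.
If $\theta$ is a Lipschitz function of $\mom_k(\theta)$ but is not almost surely a function of $\mom_{k-1}(\theta)$, then
\[
\Err_n=n^{-1/(2k)+o(1)} .
\]
\end{theorem}

The exponent has a simple explanation.
The $k$-th moments become readable only when the noise variance falls to $s\approx n^{1/k}$.
Until then the parameter is steered toward a center that is wrong by order one.
The spread of $z_s$ at that time is $\sqrt s$, so the relative error is $n^{-1/(2k)}$.
An invertible flow carries this error to the end.

\subsection{Failure and Repair with Summary Statistics}

Now let $S\in\R^q$ be a summary of $n$ possibly dependent observations, and give the flow $Y=\lambda S$ for a factor $\lambda=\lambda_n>0$.
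The dimension $q$ and the prior are fixed, and the prior may have unbounded support.
The target is $\pi(\cdot\mid S)$, so information lost by the summary is not counted as error.

\begin{assumption}[Smooth Summary]\label{ass:summary}
The following hold with constants independent of $n$.
\begin{enumerate}
\item[(i)] On $\R^d$, the log prior density has Hessian $\succeq-K_0I$, and the log-likelihood of the full sample has Hessian $\succeq-K_0nI$.
\item[(ii)] The summary can be simulated as $S=\mathsf S(\theta,\omega)$, with $\omega$ independent of $\theta$ and $\mathsf S$ of class $C^2$ in $\theta$.
Along every unit direction $e$ in $\theta$,
$|\partial_e\mathsf S|\le L_1$ and $|\partial_e^2\mathsf S|\le L_2$.
If $L_2>0$, also $|\mathsf S|\le L_0$.
\end{enumerate}
\end{assumption}

Put $L=L_1^2+2L_0L_2$, with $L=L_1^2$ if $L_2=0$.
For example, take a Gaussian prior and a location model with Gaussian, logistic or Student errors.
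Then Assumption~\ref{ass:summary} holds for every pooled summary $\phi_2\big(n^{-1}\sum_i\phi_1(X_i)\big)$ with fixed maps $\phi_1\in C_b^2$ and $\phi_2\in C^2$.

\begin{theorem}[The Scale of a Summary]\label{thm:summary}
\leavevmode
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass:summary}, for all $u,u'$ at which $G$ is defined,
\begin{equation}\label{eq:expand}
|G(u)-G(u')|\ge e^{-C(1+|w|)}\;n^{-\frac12+\frac1{2(1+\lambda^2L)}}\;|u-u'|,
\end{equation}
with $C$ independent of $n$ and $\lambda$.
If some estimator based on $S$ has error $O_P(n^{-1/2})$ and $\lambda_n^2=o(\log n)$, then $\Err_n\to1$.
\item[(b)] Suppose that the densities of $\sqrt n\,S$ given $\theta$ satisfy Assumption~\ref{ass:data} uniformly in $n$.
Suppose also that $\E|\theta-\tilde\theta_n(S)|^2\le C/n$ for some uniformly Lipschitz maps $\tilde\theta_n$.
Then $\Err_n\le C\lambda^{-1}\log n$.
\end{enumerate}
\end{theorem}

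Standardizing a summary to unit prior predictive variance keeps $\lambda$ bounded, provided that its variance does not vanish.
This falls under (a).
The choice $\lambda=\sqrt n$ standardizes the sampling noise instead, and falls under (b).
When $L$ is large, the exponent lost in \eqref{eq:expand} is small, so the failure may be hard to see at moderate $n$.

\subsection{Inference Theory}

We return to raw data.
Let $B_\tau$ be the centered ball with $\gamma(B_\tau)=\tau$, and let $\hat C_\tau=G(B_\tau)$ be the associated credible set.

\begin{proposition}[Credible Sets]\label{prop:sets}
Under Assumptions~\ref{ass:data}--\ref{ass:prior},
\[
\E\sup_{0<\tau<1}\big|\pi(\hat C_\tau\mid Y)-\tau\big|\le\Err_n .
\]
Suppose further that the model is regular and that $\TV\big(\pi(\cdot\mid Y),N(\hat\theta,\hat\Sigma/n)\big)\to0$ in probability, for statistics $\hat\theta,\hat\Sigma$ with $\hat\Sigma,\hat\Sigma^{-1}=O_P(1)$.
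Then, for $u\sim\gamma$ independent of $w$,
\[
\sqrt n\,\big(G(u)-\hat\theta\big)-\hat\Sigma^{1/2}u\to0\quad\text{in probability}.
\]
Moreover, the symmetric difference of $\hat C_\tau$ and the ellipsoid $\hat\theta+(\hat\Sigma/n)^{1/2}B_\tau$ has posterior mass $o_P(1)$.
\end{proposition}

The added hypothesis is the conclusion of the classical Bernstein--von Mises theorem \citep[Chapter~10]{vdv}.
The square root is the symmetric one, so the limiting map is the Brenier map onto the limiting posterior.
The ellipsoids are its Monge--Kantorovich regions for the Gaussian reference.

\section{EXAMPLES}

\paragraph{Gaussian Models.}
Here the bias has a closed form.

\begin{proposition}[Gaussian Formula]\label{prop:gauss}
Let $(Y,\theta)$ be Gaussian with covariance $\Sigma\succ0$.
Then $\hat\pi$ is Gaussian, and its covariance $\Gamma$ satisfies
\[
\log\det\Gamma=\tr\,[\log\Sigma]_{\theta\theta}.
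\]
This is strictly larger than the log-determinant of the posterior covariance unless $Y$ and $\theta$ are independent.
If $\theta\sim N(0,1)$, $X_i\mid\theta\sim N(\theta,1)$ and $Y=\lambda\bar X_n$ with $\lambda\ge1$, then
\[
\log\{(n+1)\Gamma\}=\frac{\log n}{1+\lambda^2}+O\Big(\frac{\log(2\lambda)}{\lambda^2}+\frac{\log n}n\Big),
\]
and $\Err_n\to0$ if and only if $\lambda_n^2/\log n\to\infty$.
\end{proposition}

So the exponent in \eqref{eq:expand} is attained.
Given the sample mean, which is sufficient, the sampler has standard deviation of order $n^{-1/4}$ rather than $n^{-1/2}$.
Given the raw sample it is asymptotically exact, because a rotation turns the sample into $\sqrt n\bar X_n$ and independent noise.

\paragraph{Unknown Mean and Variance.}
Consider the normal conjugate model used by \citet{zhai25}, with the prior truncated to a compact rectangle on which the variance is positive.
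Two moments are needed, so $\Err_n=n^{-1/4+o(1)}$.

\paragraph{Every Exponent Occurs.}
Let $p_\theta=\{(1-\theta)\nu_0+\theta\nu_1\}*\varphi_1$, with $\theta$ uniform on $[0,1]$.
Take $\nu_0$ and $\nu_1$ to be the $\mathrm{Binomial}(k,1/2)$ law conditioned to be even and odd, where $k\ge2$.
Their moments first differ at order $k$, so $\Err_n=n^{-1/(2k)+o(1)}$.
If instead $\nu_0\ne\nu_1$ have the same finite moments of all orders, then $\Err_n$ tends to zero more slowly than every power of $n$.
All of these models are regular, and their posteriors contract at the rate $n^{-1/2}$.

\paragraph{Multimodal Posteriors.}
Let $p_\theta=K^{-1}\sum_{j\le K}N(\theta_j,1)$, with any exchangeable prior on a bounded set.
The posterior has a $K!$-fold symmetry, and the Fisher information degenerates where two means coincide.
Here $\kappa_\theta$ is uniform over the permutations of $\theta$.
The coefficients of $\prod_j(x-\theta_j)$ are polynomials in $\mom_K(\theta)$, and its unordered roots are $1/K$-H\"older in the coefficients.
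Theorem~\ref{thm:rate}(a) gives $\Err_n\le n^{-1/(2K)+o(1)}$.

\section{CONCLUDING REMARKS}

Moving the data together with the parameter introduces a bias that exact training does not remove.
The bias is small when the data still locate $\theta$ at noise levels far above the scale of $\theta$ itself.
Replication provides this robustness, and a standardized summary does not.

Our results concern the population minimizer.
The error from finitely many simulations comes in addition, and it may well favor summaries.
Theorem~\ref{thm:summary} then says how they should be scaled.
We have not proved a matching lower bound for $k=1$.
Outside the Gaussian model, we have not closed the gap between the scales $\sqrt{\log n}$ and $\log n$.
Dependent raw data and non-Gaussian sources also remain open.

\begin{thebibliography}{99}\small
\bibitem[Albergo and Vanden-Eijnden(2023)]{albergo} M.~S. Albergo and E.~Vanden-Eijnden. Building normalizing flows with stochastic interpolants. \emph{ICLR}, 2023.
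\bibitem[Bandeira et al.(2020)]{bandeira} A.~S. Bandeira, J.~Niles-Weed and P.~Rigollet. Optimal rates of estimation for multi-reference alignment. \emph{Math. Stat. Learn.}, 2020.
\bibitem[Baptista et al.(2024)]{baptista} R.~Baptista, B.~Hosseini, N.~B. Kovachki and Y.~Marzouk. Conditional sampling with monotone GANs. \emph{SIAM/ASA J. Uncertain. Quantif.}, 2024.
\bibitem[Benton et al.(2024)]{benton} J.~Benton, G.~Deligiannidis and A.~Doucet. Error bounds for flow matching methods. \emph{TMLR}, 2024.
\bibitem[Chemseddine et al.(2025)]{chem} J.~Chemseddine, P.~Hagemann, G.~Steidl and C.~Wald. Conditional Wasserstein distances with applications in Bayesian OT flow matching. \emph{JMLR}, 2025.
\bibitem[Frazier et al.(2024)]{frazier} D.~T. Frazier, R.~Kelly, C.~Drovandi and D.~J. Warne. The statistical accuracy of neural posterior and likelihood estimation. Preprint, 2024.
\bibitem[Huang et al.(2025)]{huang} D.~Z. Huang, J.~Huang and Z.~Lin. Convergence analysis of probability flow ODE for score-based generative models. \emph{IEEE Trans. Inform. Theory}, 2025.
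\bibitem[Jiang and Zhang(2009)]{jiang} W.~Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.}, 2009.
\bibitem[Kerrigan et al.(2024)]{kerrigan} G.~Kerrigan, G.~Migliorini and P.~Smyth. Dynamic conditional optimal transport through simulation-free flows. \emph{NeurIPS}, 2024.
\bibitem[Lipman et al.(2023)]{lipman} Y.~Lipman, R.~T.~Q. Chen, H.~Ben-Hamu, M.~Nickel and M.~Le. Flow matching for generative modeling. \emph{ICLR}, 2023.
\bibitem[Mikulincer and Shenfeld(2023)]{miku} D.~Mikulincer and Y.~Shenfeld. On the Lipschitz properties of transportation along heat flows. \emph{Geometric Aspects of Functional Analysis}, 2023.
\bibitem[Song et al.(2021)]{song} Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon and B.~Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.
\bibitem[Trippe et al.(2023)]{trippe} B.~L. Trippe et al. Diffusion probabilistic modeling of protein backbones in 3D for the motif-scaffolding problem. \emph{ICLR}, 2023.
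\bibitem[van der Vaart(1998)]{vdv} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem[Wildberger et al.(2023)]{wild} J.~Wildberger, M.~Dax, S.~Buchholz, S.~R. Green, J.~H. Macke and B.~Sch\"olkopf. Flow matching for scalable simulation-based inference. \emph{NeurIPS}, 2023.
\bibitem[Wu and Yang(2020)]{wu} Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 2020.
\bibitem[Zhai et al.(2025)]{zhai25} P.~S. Zhai, S.~W. Jeong and V.~Ro\v{c}kov\'a. Conditional flow matching for Bayesian posterior inference. arXiv:2510.09534, 2025.
\bibitem[Zhai et al.(2026)]{zhai26} P.~S. Zhai, M.~Pachman, P.~D. Shipley and J.~Kim. Two-way guidance: simultaneous learning of summary statistics for generative Bayes. arXiv:2610.12850, 2026.
\bibitem[Zhang(2006)]{zhang} T.~Zhang. From $\eps$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann. Statist.}, 2006.
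\end{thebibliography}

\clearpage
\appendix
\begin{center}\Large\bf Supplementary Materials\end{center}

\section{MATHEMATICAL NOTATION}

We write $|\cdot|$ for the Euclidean norm, $W_1$ for the 1-Wasserstein distance, and $\TV(\mu,\nu)=\frac12\|\mu-\nu\|_1$.
A law and its density share one symbol.
For a random variable, $\|\cdot\|_r$ is the norm in $L^r(\P)$.
A dot denotes the derivative in $s$.
The constants $c,C>0$ may change from line to line, and they never depend on $n$ or $s$.

Throughout, $\theta,\theta'$ are conditionally independent posterior draws given $Y_s$.
Both $(\theta,Y_s)$ and $(\theta',Y_s)$ have the law of the true pair.
Since $y_s\sim p_s$, an expectation over $w$ and over draws from $\pi_s$, at one fixed $s$, is an expectation over $(\theta,\theta',Y_s)$.

\section{RELATED WORKS}\label{app:related}

\paragraph{Flows with Fixed Data.}
\citet{wild}, \citet{kerrigan} and \citet{chem} condition on the clean observation.
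The posterior then does not move, and the bias studied here is absent.
Error bounds such as those of \citet{benton} and \citet{huang} compare a learned field with one that is known to give the right law.
Here the regression target itself gives the wrong law.
\citet{frazier} and \citet{zhai26} study the simulation budget needed as $n$ grows, which is a complementary question.

\paragraph{Conditioning on Noised Data.}
The replacement method for diffusion models \citep{song} is a stochastic relative of \eqref{eq:z}.
\citet{trippe} showed that it can have an irreducible error.
Thus bias from noised conditioning is a known phenomenon.
Our contribution is to determine when the bias of the flow vanishes, and how fast.

\paragraph{Techniques.}
Integrating a source term along characteristics to bound total variation is standard; see \citet{huang}.
The change of measure to the Hellinger affinity in Lemma~\ref{lem:replica} is in the spirit of \citet{zhang}.
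The control of derivatives by the Hellinger distance follows an idea of \citet{jiang}.
The role of moments under strong Gaussian noise is known from \citet{bandeira} and \citet{wu}.
The use of semi-log-convexity along the heat flow follows \citet{miku}.

\section{PROOF OF THEORY}\label{app:proof}

\subsection{Proof of Lemma~\ref{lem:identity}}\label{app:identity}

\paragraph{Existence of the flow.}
Let $X$ stand for $Y$ or $(Y,\theta)$, and let $X^t$ be its interpolation.
Then $\E[X\mid X^t=x]$ is the mean of the law of $X$ tilted by
\[
\exp\big\{(x\cdot tX-|tX|^2/2)/(1-t)^2\big\}.
\]
This weight and its $x$-derivatives are bounded uniformly in $X$, locally uniformly in $x$ and $t\in[0,1)$.
So the fields \eqref{eq:min} and their spatial derivatives are continuous up to $t=0$.

The weight decreases in $|x-tX|$, and hence $|x-t\,\E[X\mid X^t=x]|\le\E|x-tX|$.
The fields therefore grow at most linearly, locally uniformly in $t\in(0,1)$, and solutions exist on $[0,1)$.
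The conditional mean of $\theta$ is monotone in $z$, because its Jacobian is a nonnegative multiple of a covariance matrix.
Along a data trajectory this gives $z\cdot g_t\ge-C(1+|z|^2)$ near $t=0$, which excludes blow-up in reverse time.
Thus $G_s$ is a diffeomorphism.

The field $f_t$ is the ordinary flow matching field of $Y$, so $y_s\sim p_s$.
Since $\E|\dot y_s|\le\frac12\sqrt{D/s}$, the limit $y_0$ exists almost surely and has the law of $Y$.

\paragraph{The identities.}
With $b_s=-\frac12\nabla\log r_s$, the heat equation for $\varphi_s$ gives
\[
\partial_sr_s+\nabla\cdot(b_sr_s)=\dot\pi_s*\varphi_s .
\]
By Liouville's formula, $\partial_s\rho_s=(\dot\pi_s*\varphi_s)(G_s)\det\nabla G_s$.
A change of variables yields the first identity.
In the original variables, $\rho_s(u)$ is the conditional density of $\theta^t$ given $Y^t$, evaluated along the flow and multiplied by the Jacobian.
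It is continuous at $t=0$, where it equals $\gamma(u)$.
Scheff\'e's lemma gives convergence in $L^1$.

Next, $\nabla\log p_s(y_s)=2\bar\psi$, so $\dot y_s=-\bar\psi$.
Using $\partial_sP_{s,\theta}=\frac12\Delta(A_\theta^2)$, we obtain
\[
\frac{\diff}{\diff s}\log P_{s,\theta}(y_s)
=\frac{\Delta A_\theta}{A_\theta}+|\psi_\theta|^2-2\psi_\theta\cdot\bar\psi
=\Lambda_\theta-|\bar\psi|^2 .
\]
Bayes' formula gives the second identity.
Differentiation under the prior integral is allowed, since for $s>0$ the derivatives of $P_{s,\theta}$ are bounded uniformly in $\theta$.

\paragraph{The endpoint.}
Under the additional hypotheses, $\rho_s\to\rho_0$ in $L^1$ and almost everywhere.
Moreover,
\begin{equation}\label{eq:speed}
\int|\dot G_s(u)|\,\rho_s(u)\diff u=\tfrac12\int|\nabla r_s|\le\tfrac12\sqrt{d/s},
\end{equation}
which is integrable on $(0,1)$.
So $G_s(u)$ converges for almost every $u$ with $\rho_0(u)>0$, and $r_s=(G_s)_\sharp\rho_s$ converges weakly to $G_\sharp\rho_0$.
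On the other hand, $P_{s,\theta}(y_s)\to P_{0,\theta}(y_0)>0$ for every $\theta$, with a uniform bound.
Hence $\pi_s\to\pi(\cdot\mid y_0)$ in total variation, and $r_s\to\pi(\cdot\mid y_0)$ weakly.
The two limits agree, and \eqref{eq:tv} follows. \hfill$\square$

\paragraph{A consequence.}
The densities of $\pi_s$ and $\Lambda\pi_s$ with respect to $\pi$ depend on $\theta$ only through its sampling distribution.
Therefore
\begin{equation}\label{eq:sym}
\dot\pi_s=\frac12\iint(\Lambda_\theta-\Lambda_{\theta'})(\kappa_\theta-\kappa_{\theta'})\,\pi_s(\diff\theta)\pi_s(\diff\theta').
\end{equation}
Since $\|\varphi_s(\cdot-h)-\varphi_s\|_1\le|h|/\sqrt s$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\E\|\partial_s\rho_s\|_1\le\frac{\eps_n(s)}{2\sqrt s}\,\|\Lambda_\theta-\Lambda_{\theta'}\|_2 .
\end{equation}
Both formulas remain true with $\delta_\theta$ in place of $\kappa_\theta$ and $\|\theta-\theta'\|_2$ in place of $\eps_n(s)$.

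\subsection{The Variation of $\Lambda$ across the Posterior}

\begin{lemma}\label{lem:replica}
Under Assumptions~\ref{ass:data} and \ref{ass:param}, for every $\delta>0$ there is $C$ such that
\[
\|\Lambda_\theta-\Lambda_{\theta'}\|_2\le\frac{Cn^\delta}{1+s}
\]
for all $s>0$, all $n\ge2$ and all priors.
\end{lemma}

\paragraph{Step 1: Reduction.}
Let $p=p_\theta*\varphi_s$ be the density of one noised observation.
The ratio $\partial^\alpha p/p$ is a conditional expectation of $\partial^\alpha p_\theta/p_\theta$.
It is also a conditional expectation of $\partial^\alpha\varphi_s/\varphi_s$.
Use the first representation for $s\le1$ and the second for $s\ge1$.
For $a=\sqrt p$, the ratio $\partial^\alpha a/a$ is a sum of products of such ratios, with orders adding up to $|\alpha|$.
The Jensen and H\"older inequalities give
\begin{equation}\label{eq:smooth}
\|\partial^\alpha a/a\|_{L^r(a^2)}\le C_{\alpha,r}\,(1+s)^{-|\alpha|/2}.
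\end{equation}

Write $b=\sqrt{p_{\theta'}*\varphi_s}$, and put
\[
\ell_1=\frac{\Delta a}a-\frac{\Delta b}b,\qquad
\ell_2=\Big|\frac{\nabla a}a-\frac{\nabla b}b\Big|^2,\qquad
U=\sum_{i=1}^n\ell_1(Y_{s,i}),\qquad V=\sum_{i=1}^n\ell_2(Y_{s,i}).
\]
Then $U=\Delta A_\theta/A_\theta-\Delta A_{\theta'}/A_{\theta'}$, and $|\psi_\theta-\bar\psi|^2\le\E[V\mid\theta,Y_s]$ by Jensen's inequality.
Thus $\|\Lambda_\theta-\Lambda_{\theta'}\|_2\le\|U\|_2+2\|V\|_2$.

Now divide the noised observations by $\sqrt{1+s}$, keeping the same notation.
This multiplies $U$ and $V$ by $1+s$ and removes the factor involving $s$ from \eqref{eq:smooth}.
In particular, $a$ and $b$ are uniformly bounded in every Sobolev space $H^j(\R^m)$.
It remains to show that $\||U|+V\|_2\le Cn^\delta$.

\paragraph{Step 2: Change of measure.}
By Assumption~\ref{ass:param}, $\Theta$ has a partition into $J\le n^{C}$ cells such that any two parameters in one cell give $n$-sample laws within $n^{-8}$ in total variation.
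Adding noise preserves this property.
Let $\mathcal C$ be the cell containing $\theta$, and let $\bar P$ be the prior average of the noised likelihood over $\mathcal C$.
Then $p_s\ge\pi(\mathcal C)\bar P$, and
\[
\P\big(\pi(\mathcal C)<n^{-8}/J\big)\le n^{-8},\qquad
\P\big(P_{s,\theta}(Y_s)>2\bar P(Y_s)\mid\theta\big)\le2\,\TV(P_{s,\theta},\bar P)\le2n^{-8}.
\]
The same holds for $\theta'$.
So for some constant $K$, the event
\[
\mathcal A=\big\{P_{s,\theta}(Y_s)\le n^Kp_s(Y_s),\ \ P_{s,\theta'}(Y_s)\le n^Kp_s(Y_s)\big\}
\]
has probability at least $1-6n^{-8}$.
On $\mathcal A$, the density of $(\theta,\theta',Y_s)$ with respect to $\pi\otimes\pi\otimes\mathrm{Leb}$ satisfies
\begin{equation}\label{eq:change}
\frac{P_{s,\theta}P_{s,\theta'}}{p_s}(x_1,\dots,x_n)\le n^K\prod_{i=1}^na(x_i)b(x_i).
\end{equation}

\paragraph{Step 3: One observation.}
Fix $\theta,\theta'$.
Let $B=n^{\delta/3}$ and $H^2=\int(a-b)^2$, so that $\int ab=1-H^2/2$.
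Split the Fourier transform of $a-b$ at frequency $\sqrt B$, and use the $H^j$ bound with $j$ large on the high frequencies.
This gives
\begin{equation}\label{eq:interp}
\int|\nabla(a-b)|^2+|\Delta(a-b)|^2\le2B^2H^2+C/n .
\end{equation}
Let $F_a=\{|\nabla a|\le Ba,\ |\Delta a|\le Ba\}$, define $F_b$ likewise, and set $F=F_a\cap F_b$.
At a point of $F$ where $a\le b$,
\[
b\,\ell_1=\frac{\Delta a}a\,(b-a)+\Delta(a-b),
\qquad\text{so}\qquad
ab\,\ell_1^2\le2B^2(a-b)^2+2|\Delta(a-b)|^2 .
\]
The case $b\le a$ is symmetric.
The same argument bounds $ab\,\ell_2$, with $\nabla$ in place of $\Delta$.
By \eqref{eq:interp},
\begin{equation}\label{eq:second}
\int_Fab\,(\ell_1^2+\ell_2)\le8B^2H^2+C/n .
\end{equation}

Green's identity provides the key cancellation,
\[
\int ab\,\ell_1=\int(b\Delta a-a\Delta b)=0 .
\]
By \eqref{eq:smooth} and Markov's inequality, $\int_{F_a^c}(a^2+|\Delta a|^2)\le Cn^{-9}$, and likewise for $b$.
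The Cauchy--Schwarz inequality, applied on $F_a^c$ and on $F_b^c$, then shows that
\begin{equation}\label{eq:first}
\Big|\int_Fab\,\ell_1\Big|\le\int_{F^c}\big(b|\Delta a|+a|\Delta b|\big)\le C/n .
\end{equation}

Let $\eta=1/(32B^2)$.
On $F$ we have $|\ell_1|\le2B$ and $\ell_2\le4B^2$.
From $e^x\le1+x+x^2$ for $|x|\le1$, it follows that on $F$
\[
e^{\eta(\pm\ell_1+\ell_2)}\le1\pm\eta\ell_1+2\eta(\ell_1^2+\ell_2).
\]
Together with \eqref{eq:second} and \eqref{eq:first}, this yields
\begin{equation}\label{eq:mgf}
\int_Fab\,e^{\eta(\pm\ell_1+\ell_2)}\le1-\frac{H^2}2+16\eta B^2H^2+\frac Cn=1+\frac Cn .
\end{equation}
The bound holds for every pair $\theta,\theta'$, however far apart they are.

\paragraph{Step 4: Conclusion.}
Let $\mathcal A'$ be the event that $\mathcal A$ holds and every $Y_{s,i}$ lies in $F$.
Given $\theta$, the observations have density $a^2$, and given $\theta'$ they have density $b^2$.
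So $\P(\mathcal A')\ge1-Cn^{-8}$.
By \eqref{eq:change} and \eqref{eq:mgf},
\[
\E\big[e^{\eta(|U|+V)}\mathbf 1_{\mathcal A'}\big]\le2n^K(1+C/n)^n\le Cn^K .
\]
Hence $|U|+V\le32B^2(K+8)\log n$ outside an event of probability $Cn^{-8}$.
Also $\||U|+V\|_4\le Cn$, by \eqref{eq:smooth} and Minkowski's inequality.
Therefore
\[
\E(|U|+V)^2\le CB^4\log^2n+Cn^2\cdot n^{-4}\le Cn^{2\delta}. \tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Upper bound.}
Assumption~\ref{ass:data} and Sobolev embedding make the densities $p_\theta$ uniformly bounded.
By \eqref{eq:cs} and Lemma~\ref{lem:replica},
\begin{equation}\label{eq:rhodot}
\E\|\partial_s\rho_s\|_1\le\frac{Cn^\delta\,\eps_n(s)}{\sqrt s\,(1+s)} .
\end{equation}
Since $\eps_n\le2R$, the right side is integrable.
So all of Lemma~\ref{lem:identity} applies almost surely.

It remains to treat $s\ge T$.
Equation \eqref{eq:z} can be written as
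\begin{equation}\label{eq:scaled}
\frac{\diff}{\diff s}\frac{z_s}{\sqrt s}=-\frac{M_s(z_s)}{2s^{3/2}} .
\end{equation}
Here $|M_s|\le R$, and $s\nabla M_s$ is a covariance matrix with trace at most $R^2$.
Therefore $|G_s(u)/\sqrt s-u|\le R/\sqrt s$ and $0\le\log\det(\nabla G_s/\sqrt s)\le R^2/(2s)$.
Insert these bounds in
\[
\rho_s(u)=\det\big(\nabla G_s(u)/\sqrt s\big)\int\gamma\Big(\frac{G_s(u)-\theta}{\sqrt s}\Big)\pi_s(\diff\theta).
\]
For $s\ge1$ we get $|\log(\rho_s/\gamma)|\le C(1+|u|)/\sqrt s$, and so
\begin{equation}\label{eq:tail}
\|\rho_T-\gamma\|_1\le C/\sqrt T .
\end{equation}
Now \eqref{eq:upper} follows from \eqref{eq:tv}, \eqref{eq:rhodot} and \eqref{eq:tail}.

\paragraph{Equality in \eqref{eq:tv}.}
Under Assumption~\ref{ass:prior}, we claim that $G$ is injective on $G^{-1}(\Theta_0)$.
By Sobolev interpolation,
\[
\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|_{L^\infty}\le C\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|_{L^2}^{1/2}.
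\]
So $p_\theta*\varphi_s(x)$ is H\"older in $\theta$, uniformly in $x$ and $s$.
Fix $n$, the data trajectory and a point $\theta^*\in\Theta_0$.
Near $\theta^*$ and uniformly in small $s$, the densities of $\pi_s$ are bounded below and H\"older with some exponent $\alpha_0>0$.
The usual estimates for Gaussian mollification then give $\|\nabla^2\log r_s\|=O(s^{\alpha_0/2-1})$ near $\theta^*$.
This is integrable at zero.
By Gr\"onwall's inequality, two solutions of \eqref{eq:z} that converge to $\theta^*$ coincide, which proves the claim.

The set $G^{-1}(\Theta_0)$ has full $\rho_0$-measure.
Evaluate both laws on the image under $G$ of $G^{-1}(\Theta_0)\cap\{\rho_0>\gamma\}$.
This shows that
\begin{equation}\label{eq:equal}
\TV\big(\hat\pi,\pi(\cdot\mid Y)\big)=\tfrac12\|\rho_0-\gamma\|_1 .
\end{equation}

\paragraph{Lower bound.}
Let $\mu_s$ be the mean of $\pi_s$, and let $v_s=\int|\theta-\mu_s|^2\diff\pi_s$.
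By identifiability, $\E v_s=\eps_n(s)^2/2$.
This is a Bayes risk, so it is nondecreasing in $s$.
By \eqref{eq:rhodot}, $\E\|\rho_0-\rho_1\|_1\le Cn^\delta\eps_n(1)$.
In view of \eqref{eq:equal}, it suffices to bound $\E\|\rho_1-\gamma\|_1$ from below.

Given $w$, draw $\theta\sim\pi_1$ and $\zeta\sim\gamma$ independently, and solve \eqref{eq:z} from $z_1=\theta+\zeta$.
The source point $u$ of this trajectory has density $\rho_1$.
Since $\int_1^\infty\diff s/(2s^{3/2})=1$, equation \eqref{eq:scaled} gives $u=\zeta+h+e$, where
\[
h=\int_1^\infty\frac{\mu_1-\mu_s}{2s^{3/2}}\diff s,\qquad
e=\theta-\mu_1+\int_1^\infty\frac{\mu_s-M_s(z_s)}{2s^{3/2}}\diff s .
\]
The shift $h$ is a function of $w$, and $|h|\le2R$.
If $h\ne0$, test $\rho_1-\gamma$ against the bounded 1-Lipschitz function $\tanh(u\cdot h/|h|)$.
We obtain
\begin{equation}\label{eq:test}
\|\rho_1-\gamma\|_1\ge c|h|-\E\big[|e|\,\big|\,w\big],
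\end{equation}
which is trivial if $h=0$.

We first bound $e$.
By \eqref{eq:scaled}, $|z_s|\le\sqrt s\,(|\zeta|+2R)$ for $s\ge1$.
Put $Z=|\zeta|+3R$.
On the ball of radius $R$, the function $\chi(\vartheta)=-|z_s-\vartheta|^2/(2s)$ is $(Z/\sqrt s)$-Lipschitz.
Hence
\[
|M_s(z_s)-\mu_s|
=\frac{\big|\int(\vartheta-\mu_s)\big(e^{\chi(\vartheta)}-e^{\chi(\mu_s)}\big)\pi_s(\diff\vartheta)\big|}{\int e^\chi\diff\pi_s}
\le\frac{Ze^{2RZ}\,v_s}{\sqrt s}.
\]
Write $\mathcal I=\int_1^\infty\eps_n(s)^2s^{-3/2}\diff s$.
Since $Z$ is independent of $w$, for any $T_0\ge1$,
\begin{equation}\label{eq:e}
\E|e|\le\eps_n(1)+C\int_1^\infty\frac{\eps_n(s)^2}{s^2}\diff s\le C\eps_n(T_0)+CT_0^{-1/2}\,\mathcal I .
\end{equation}

We next show that there is no cancellation in $h$.
Let $\bar\theta$ be the prior mean.
Then $\E|\mu_s-\bar\theta|^2+\E v_s$ is the total prior variance, for every $s$.
Whatever coupling of $\mu_1$ and $\mu_s$ the data flow creates,
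\[
\E\big[(\mu_1-\mu_s)\cdot(\mu_1-\bar\theta)\big]
\ge\tfrac12\E|\mu_1-\bar\theta|^2-\tfrac12\E|\mu_s-\bar\theta|^2
=\tfrac14\big(\eps_n(s)^2-\eps_n(1)^2\big).
\]
Integrating in $s$ gives
\[
2R\,\E|h|\ge\E\big[h\cdot(\mu_1-\bar\theta)\big]\ge\tfrac18\mathcal I-\tfrac14\eps_n(1)^2 .
\]
Combine this with \eqref{eq:test} and \eqref{eq:e}, and choose $T_0$ large enough to absorb the last term of \eqref{eq:e}.
This proves \eqref{eq:lower}. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:exact} and Theorem~\ref{thm:rate}}

For any function $\Phi$ and any estimator $\hat\Phi(Y_s)$, the triangle inequality gives
\begin{equation}\label{eq:est}
\|\Phi(\theta)-\Phi(\theta')\|_2\le2\,\|\hat\Phi(Y_s)-\Phi(\theta)\|_2 .
\end{equation}

\paragraph{Corollary~\ref{cor:exact}.}
Fix $T$ in \eqref{eq:upper}, take $\delta<c$, and let $n\to\infty$.
Then let $T\to\infty$.

In a regular model, the quotients $(p_\theta-p_{\theta'})/|\theta-\theta'|$ have compact closure in $L^1$, and this closure does not contain zero.
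Each of its elements has a nonzero Fourier transform at some frequency.
By compactness, finitely many frequencies $\omega_l$ suffice for
\[
|\theta-\theta'|\le C\max_l\Big|\int e^{i\omega_l\cdot x}(p_\theta-p_{\theta'})\diff x\Big| .
\]
The statistic $e^{s|\omega_l|^2/2}\,n^{-1}\sum_je^{i\omega_l\cdot Y_{s,j}}$ is unbiased for $\int e^{i\omega_l\cdot x}p_\theta$.
Its variance is at most $C_T/n$ for $s\le T$.
Now apply \eqref{eq:est}. \hfill$\square$

\paragraph{Theorem~\ref{thm:rate}(a).}
Let $\mathrm{He}_\alpha$ be the probabilists' Hermite polynomials.
For $|\alpha|\le k$, the average of $s^{|\alpha|/2}\mathrm{He}_\alpha(Y_{s,i}/\sqrt s)$ over $i$ is unbiased for $\int x^\alpha p_\theta$.
Its variance is at most $C(1+s)^k/n$.
By \eqref{eq:est} and Jensen's inequality,
\begin{equation}\label{eq:epsbound}
\eps_n(s)\le C\min\big\{1,\ \big((1+s)^k/n\big)^{\beta/2}\big\}.
\end{equation}
Take $T=\infty$ in \eqref{eq:upper}, and split the integral at $s=n^{1/k}$.
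The integral is at most $Cn^{-\frac12\min\{\beta,1/k\}}\log n$, and $\delta$ is arbitrary.

\paragraph{Theorem~\ref{thm:rate}(b).}
We first show that if $\mom_{k-1}(\theta)=\mom_{k-1}(\tilde\theta)$ and $s\ge1$, then
\begin{equation}\label{eq:match}
\int\big(\sqrt{p_\theta*\varphi_s}-\sqrt{p_{\tilde\theta}*\varphi_s}\big)^2\le Cs^{-k}.
\end{equation}
Rescale by $\sqrt s$, and replace $X/\sqrt s$ by $X^\circ=(X/\sqrt s)\mathbf 1\{|X|\le\sqrt s\}$.
This changes each law by at most $Cs^{-k}$ in total variation, and hence also in squared Hellinger distance.
It changes each moment of order below $k$ by at most $Cs^{-k/2}$.

The density of $X^\circ+N(0,I)$ relative to $N(0,I)$ is
\[
\mathcal L_\theta(x)=\E_\theta\exp\big(x\cdot X^\circ-|X^\circ|^2/2\big)\ge e^{-|x|-1/2}.
\]
A Taylor expansion in $X^\circ$ to order $k-1$ gives $|\mathcal L_\theta-\mathcal L_{\tilde\theta}|\le Cs^{-k/2}e^{2|x|}$.
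Integrating $(\mathcal L_\theta-\mathcal L_{\tilde\theta})^2/\mathcal L_\theta$ against $N(0,I)$ proves \eqref{eq:match}.

Consequently $\TV(P_{s,\theta},P_{s,\tilde\theta})\le1/2$ for $s\ge C_1n^{1/k}$.
For such $s$, the quadratic risks of any estimator at $\theta$ and at $\tilde\theta$ add up to at least $|\theta-\tilde\theta|^2/4$.
Draw $\theta$ from the prior, and draw $\tilde\theta$ from the prior conditioned on $\mom_{k-1}(\theta)$.
By hypothesis, $\E|\theta-\tilde\theta|^2>0$.
Averaging shows that $\eps_n(s)\ge c$ for $s\ge C_1n^{1/k}$.
So \eqref{eq:lower} gives
\[
\Err_n\ge cn^{-1/(2k)}-Cn^{\delta-\beta/2},
\]
and we take $\delta<(\beta-1/k)/2$.

The last assertion of the theorem follows from (a), (b) and \eqref{eq:epsbound} with $\beta=1$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:summary}}

\paragraph{Part (a).}
Call a positive function $\phi$ \emph{$K$-semi-log-convex} if $\log\phi+K|\cdot|^2/2$ is convex.
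By H\"older's inequality, this property is preserved by mixtures.

The noised likelihood $\theta\mapsto P_{s,\theta}(y_s)$ is a mixture in two ways.
First, it is a mixture of full-sample likelihoods, so it is $K_0n$-semi-log-convex.
Second, it equals $\E_\omega\,\varphi_s\big(y_s-\lambda\mathsf S(\theta,\omega)\big)$.
If $L_2>0$, the analogue of \eqref{eq:scaled} for the data gives $|y_s|\le\lambda L_0+\sqrt s\,|w|$.
In either case,
\[
\nabla_\theta^2\,\tfrac12|y_s-\lambda\mathsf S|^2\preceq\big(\lambda^2L+\lambda L_2\sqrt s\,|w|\big)I .
\]
Hence $\pi_s$ is $K_s$-semi-log-convex, with
\[
K_s=K_0+\min\big\{K_0n,\ \lambda^2L/s+\lambda L_2|w|/\sqrt s\big\}.
\]

Write $\pi_s=\varphi_{1/K_s}\,\phi$ with $\phi$ log-convex.
Completing the square shows that $r_s(z)/\varphi_{s+1/K_s}(z)$ is a Gaussian mixture of the functions $z\mapsto\phi\big(z/(1+sK_s)+x\big)$.
It is therefore log-convex, and $\nabla^2\log r_s\succeq-K_s(1+sK_s)^{-1}I$.
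For two distinct solutions of \eqref{eq:z}, it follows that
\[
\frac{\diff}{\diff s}\log|z_s-z_s'|\le\frac1{2s}\cdot\frac{sK_s}{1+sK_s}.
\]

On $[1,\infty)$ the right side is at most $1/(2s)$, so $|u-u'|\le|z_1-z_1'|$.
Its integral over $(0,1/n]$ is at most $K_0$.
On $[1/n,1]$, concavity of $x/(1+x)$ gives
\[
\frac{sK_s}{1+sK_s}\le\frac{\lambda^2L}{1+\lambda^2L}+\frac{K_0s+\lambda L_2|w|\sqrt s}{(1+\lambda^2L)^2}.
\]
The factor $\lambda L_2/(1+\lambda^2L)^2$ is bounded in $\lambda$.
So the integral over $[1/n,1]$ is at most
\[
\frac{\lambda^2L}{2(1+\lambda^2L)}\log n+C(1+|w|),
\]
which proves \eqref{eq:expand}.

If $\lambda_n^2=o(\log n)$, then $N_n=n^{1/(2+2\lambda_n^2L)}\to\infty$.
The ball of radius $\sqrt{N_n/n}$ around the given estimator has posterior mass $1-o_P(1)$.
By \eqref{eq:expand}, its preimage under $G$ has diameter at most $2e^{C(1+|w|)}N_n^{-1/2}=o_P(1)$.
So its $\hat\pi$-mass is $o_P(1)$, and $\Err_n\to1$.

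\paragraph{Part (b).}
Put $\sigma=\lambda/\sqrt n$, so that $Y=\sigma\cdot\sqrt n\,S$.
Apply \eqref{eq:smooth} to $\sqrt n\,S$ at noise variance $s/\sigma^2$, and rescale.
Since $q$ is fixed, \eqref{eq:Lambda} directly gives $\|\Lambda_\theta\|_2\le C/(s+\sigma^2)$.
Use the estimators $\tilde\theta_n(Y_s/\lambda)$ and $0$ in \eqref{eq:est}.
They give $\|\theta-\theta'\|_2\le C\min\{1,\sqrt{s+\sigma^2}/\lambda\}$.
By \eqref{eq:cs} and Lemma~\ref{lem:identity},
\[
\Err_n\le\frac C\lambda\int_0^{\lambda^2}\frac{\diff s}{\sqrt{s(s+\sigma^2)}}+C\int_{\lambda^2}^\infty\frac{\diff s}{s^{3/2}}\le\frac{C\log n}\lambda. \tag*{$\square$}
\]

\subsection{Proof of Proposition~\ref{prop:sets}}

Since $G$ is injective on $G^{-1}(\Theta_0)$, we have $\pi(\hat C_\tau\mid Y)=\rho_0(B_\tau)$.
The first claim follows from \eqref{eq:equal}.

For the second claim, fix $T\ge1$ and $0<\eta<K$, and take $\delta=1/4$.
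Put $x_v=\sqrt n\,(G_{v/n}(u)-\hat\theta)$.
By Corollary~\ref{cor:exact}, $\eps_n(s)\le C_Tn^{-1/2}$ for $s\le T$.
Define
\[
E=\{u:\ \rho_s(u)\ge\gamma(u)/2\ \text{for all }0<s\le T\}.
\]
By \eqref{eq:rhodot} and \eqref{eq:tail},
\[
\E\,\gamma(E^c)\le2\,\E\int\sup_{s\le T}|\rho_s-\gamma|\diff u\le CT^{-1/2}+o(1).
\]
We follow the trajectory through three ranges of $s$.

\emph{Large noise.}
By \eqref{eq:sym} and Lemma~\ref{lem:replica}, $\E|\dot\mu_s|\le Cn^\delta\eps_n(s)$.
So for $s\le T$,
\[
\E\int_E|M_s(G_s(u))-\mu_0|\,\gamma(\diff u)\le2\,\E\int|\theta-\mu_0|\diff\pi_s\le C_Tn^{-1/2}(1+n^\delta s).
\]
For $s>T$ we use $|M_s-\mu_0|\le2R$.
Also $\mu_0-\hat\theta=O_P(n^{-1/2})$, because the posterior concentrates at this rate around both points.
Equation \eqref{eq:scaled} gives
\[
\frac{x_K}{\sqrt K}-u=\int_{K/n}^\infty\frac{M_s(z_s)-\hat\theta}{2s^{3/2}}\diff s .
\]
On $E$, its norm is therefore at most $2RT^{-1/2}+K^{-1/2}O_P(1)$, plus a term with expectation at most $C_TK^{-1/2}+o(1)$.

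\emph{Noise at the posterior scale.}
By Lemma~\ref{lem:replica}, $\E\sup_{s\le K/n}\|\pi_s-\pi_0\|_1\le CKn^{\delta-1}$.
So the rescaled measures $\pi_s$ are uniformly within $o_P(1)$ of $N(0,\hat\Sigma)$ in total variation.
For $v\in[\eta,K]$, the velocity of $x_v$ thus differs from $\frac12(vI+\hat\Sigma)^{-1}x$ by $o_P(1)$, uniformly on compact sets.
By Gr\"onwall's inequality, on $E$,
\[
x_\eta=(\eta I+\hat\Sigma)^{1/2}(KI+\hat\Sigma)^{-1/2}x_K+o_P(1).
\]

\emph{Small noise.}
By \eqref{eq:speed}, $\int_E|x_0-x_\eta|\diff\gamma\le2\sqrt{d\eta}$.

Let $n\to\infty$, then $K\to\infty$ and $\eta\to0$, and finally $T\to\infty$.
This gives $x_0-\hat\Sigma^{1/2}u\to0$ in probability.
The same holds for $u\sim\rho_0$, since $\E\|\rho_0-\gamma\|_1\to0$.
The statement about the ellipsoid now follows from $G_\sharp\rho_0=\pi(\cdot\mid Y)$, the injectivity of $G$, and $\gamma(\partial B_\tau)=0$. \hfill$\square$

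\subsection{Proof of Proposition~\ref{prop:gauss}}

Here $r_s=N(\mu_s,Q_s)$, where
\[
Q_s=\Sigma_{\theta\theta}+sI-\Sigma_{\theta Y}(\Sigma_{YY}+sI)^{-1}\Sigma_{Y\theta},\qquad
Q_s^{-1}=[(\Sigma+sI)^{-1}]_{\theta\theta}.
\]
Equation \eqref{eq:z} becomes $\dot z_s=\frac12Q_s^{-1}(z_s-\mu_s)$, so $G_s$ is affine.
The matrix $\Gamma_s=\nabla G_s\nabla G_s^\top$ satisfies
\[
\frac{\diff}{\diff s}\log\det\Gamma_s=\tr Q_s^{-1}=\frac{\diff}{\diff s}\tr\,[\log(\Sigma+sI)]_{\theta\theta}.
\]
Both differentiated quantities equal $d\log s+o(1)$ as $s\to\infty$, so they agree for all $s$.
Furthermore, $\dot Q_s=I+J_sJ_s^\top$ with $J_s=\Sigma_{\theta Y}(\Sigma_{YY}+sI)^{-1}$.
Hence
\[
\log\det\Gamma-\log\det Q_0=\int_0^\infty\tr\big(Q_s^{-1}J_sJ_s^\top\big)\diff s,
\]
which is positive unless $\Sigma_{\theta Y}=0$.

In the scalar model, let $b=\lambda^2(1+1/n)$ be the variance of $Y$.
The eigenvalues $e_\pm$ of $\Sigma$ have sum $1+b$ and product $\lambda^2/n$.
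Thus $e_-\le1/n$ and $e_+=(1+\lambda^2)(1+O(1/n))$.
The formula gives $\Gamma=e_+^\omega e_-^{1-\omega}$, where
\[
\omega=\frac{1-e_-}{e_+-e_-}=\frac{1+O(1/n)}{1+\lambda^2}.
\]
Therefore $(n+1)\Gamma=(b/e_+)\,(ne_+^2/\lambda^2)^\omega$, which yields the stated expansion.
The posterior variance is $1/(n+1)$.
So the variance ratio tends to one exactly when $\lambda_n^2/\log n\to\infty$, and this condition is necessary for $\Err_n\to0$.

For sufficiency it remains to compare the means.
We have $y_s=w\sqrt{s+b}$ and $\mu_s=\lambda w/\sqrt{s+b}$.
Also $\Gamma_s\ge s$, and
\[
\frac{\diff}{\diff s}\frac{z_s-\mu_s}{\sqrt{\Gamma_s}}=-\frac{\dot\mu_s}{\sqrt{\Gamma_s}} .
\]
Taking $u=0$, we obtain
\[
\frac{|G(0)-\mu_0|}{\sqrt\Gamma}\le\int_0^\infty\frac{\lambda|w|}{2\sqrt s\,(s+b)^{3/2}}\diff s=\frac{\lambda|w|}b\le\frac{|w|}\lambda,
\]
which tends to zero in probability. \hfill$\square$

\end{document}
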